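\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\y}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\bj}{\mathbf j}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\T}{\mathbf T}
\newcommand{\U}{\mathbf U}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\hSig}{\widehat{\boldsymbol\Sigma}}
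\newcommand{\Ome}{\boldsymbol\Omega}
\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\E}{\mathrm E}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\mom}{\mathrm{MoM}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Root-$n$ Confidence Intervals for Interactions of Any Fixed Order\\
in Ultrahigh Dimensional Regression with Normal Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with an unknown covariance matrix, a root-$n$ confidence interval for one coefficient exists only if the model has at most about $\sqrt n/\log p$ terms. We show that interactions escape this restriction. Consider an interaction of fixed order $k$ among normal covariates whose covariance matrix is unknown and well conditioned. The response has a bounded fourth moment and nondegenerate noise. No heredity is assumed, and neither the precision matrix nor the effects of other orders need be sparse. Let $s_r$ count the nonzero terms of order $k$ that omit exactly $r$ variables of the target. We construct an asymptotically exact interval of length $O_p(n^{-1/2})$ when
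$s_1=o(\sqrt n/\log p)$, $s_2=o(n/\log^{3/2}p)$, $s_r=o(n^{r-1}/\log^rp)$ for $r\ge3$, $p\ge n$ and $\log p=o(\sqrt n)$.
Thus inference on a pairwise interaction tolerates nearly $n$ interactions among the other variables, and inference on a three-way interaction tolerates nearly $n^2$. For $p\ge n^3$ and $\log p\le\sqrt n$, each sparsity threshold is sharp, logarithms included, even with independent normal errors. When heteroscedastic errors are allowed, we obtain the minimax length for every sparsity profile with $s_1\ge1$. For any $k$, the procedure solves convex problems with at most $p^2$ unknowns. In polynomial regression, normality can be replaced by conditions on moments up to order $2k$. For $k=2$ we show that neither the third nor the fourth moment condition can be dropped.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 62F25, 62J07, 62C20.

\noindent\textbf{Keywords:} Confidence interval; high dimension; interaction estimation; minimax rate; quadratic regression.

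\section{INTRODUCTION}
A report that two or more features interact is of limited use without a measure of its uncertainty. Such a measure is hard to supply in high dimensions. An interaction of order $k$ has about $p^k$ competitors, and many of them may be too weak to detect and yet strong enough together to bias the estimate. This article determines how many competitors can be tolerated. The answer depends on how many variables they share with the interaction of interest.

\subsection{Interaction Estimation and Debiased Inference}
Much of the work on high dimensional interactions concerns selection under a heredity assumption \citep{bien,hao}. \citet{wjz} removed this assumption in quadratic regression. When the third and fourth moments of the covariates are those of a normal law with covariance $\Sig$, they expressed the interaction matrix as $\Sig^{-1}\Lam\Sig^{-1}/2$, where $\Lam$ is a moment matrix. Their penalized interaction estimation (PIE) then replaces the Gram matrix of all pairwise products by a Kronecker product of sample covariance matrices. PIE does not need sparse main effects. Its theory assumes irrepresentability and $o\{(n/\log p)^{1/2}\}$ interactions, and gives no limiting distribution. The same paper asks for tractable methods at higher orders.

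Intervals for one coefficient of a linear model are usually obtained by debiasing the LASSO \citep{zz,vdg,jm14}. They are justified when the number $s$ of nonzero coefficients is $o(\sqrt n/\log p)$. \citet{cg} proved that the minimax length is of order $n^{-1/2}+s\log p/n$ in the sparse regime, so this restriction is intrinsic. The known ways around it assume that the covariance matrix is known or that its inverse is sparse \citep{jm18,bz,bfz}. See \citet{xh} for recent results on general linear contrasts. Debiasing has also been developed for matrix parameters of graphical models \citep{jvdg,mll,hks}.

If quadratic regression is treated as a linear model in all products, this theory allows only $o(\sqrt n/\log p)$ terms in total when the precision matrix is unrestricted. We are not aware of earlier work that goes beyond this limit for interactions.

\subsection{Interactions of Order $k$ and the Distance Between Them}
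We observe $n$ independent copies of $(\x,Y)$, where $\x=(X_1,\ldots,X_p)\trans$ has unknown mean $\boldsymbol\mu$ and unknown covariance $\Sig$. Write $f(\x)=\E(Y\mid\x)$ and fix $k\ge1$. The effects of order $k$ form the symmetric array $\T$ of average derivatives,
\begin{equation}\label{eq:T}
T_{j_1,\ldots,j_k}=\frac{\partial^k\,\E f(\x+\mathbf t)}{\partial t_{j_1}\cdots\partial t_{j_k}}\Big|_{\mathbf t=\mathbf 0}.
\end{equation}
Our target is a prespecified interaction of $k$ distinct covariates, labeled so that
\[
\theta=T_{1,\ldots,k}.
\]
If $f$ is a polynomial of degree at most $k$, then $\theta$ is the coefficient of $X_1\cdots X_k$, wherever the covariates are centered. In the quadratic model
\begin{equation}\label{eq:quad}
f(\x)=\beta_0+(\x-\boldsymbol\mu)\trans\boldsymbol\beta+(\x-\boldsymbol\mu)\trans\Ome(\x-\boldsymbol\mu)
\end{equation}
with symmetric $\Ome$, we have $k=2$ and $\T=2\Ome$. For normal $\x$, definition \eqref{eq:T} applies to every square integrable $f$.

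A \emph{term} is a tuple $\bj=(j_1\le\cdots\le j_k)$. Its \emph{distance} $\dist(\bj)$ is the number of elements of $[k]=\{1,\ldots,k\}$ that do not occur in $\bj$. For the target $X_1X_2$, the terms $X_1X_5$ and $X_1^2$ are at distance one, and $X_5X_6$ is at distance two. Let $s_r$ bound the number of nonzero terms at distance $r$, and put $\bs=(s_1,\ldots,s_k)$. Throughout,
\[
\delta=(n^{-1}\log p)^{1/2}.
\]

\subsection{Our Contributions}
The results below assume a well conditioned $\Sig$, sub-Gaussian covariates, a bounded fourth moment of $Y$, nondegenerate noise, $p\ge n$ and small $\delta$. The first two also assume that $\x$ is normal, or that $f$ is a polynomial of degree at most $k$ and $\x$ has normal moments up to order $2k$.
\begin{enumerate}
\item We construct an estimate of $\theta$ with a normal fluctuation of order $n^{-1/2}$ and a bias of order at most
\begin{equation}\label{eq:bias}
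\Delta_n=\delta^2+\sum_{\bj:\,\dist(\bj)\ge1}\delta^{\dist(\bj)}\min(|T_{\bj}|,\delta).
\end{equation}
In the usual bound for a debiased estimate, every term carries the same factor $\delta$. Here the factor decays geometrically with distance. The estimate needs no knowledge of the sparsity and uses no array with more than two covariate indices.

\item For $p\ge n^3$ and $s_1\ge1$, we prove that the minimax expected length of a confidence interval for $\theta$ is of order
\begin{equation}\label{eq:rate}
\psi_n(\bs)=n^{-1/2}+\sum_{r=1}^k\min(1,s_r^{1/2}\delta)\,\min(1,s_r^{1/2}\delta^r).
\end{equation}
Hence root-$n$ intervals exist if and only if
\begin{equation}\label{eq:thr}
s_1=O\Big(\frac{\sqrt n}{\log p}\Big),\qquad
s_2=O\Big(\frac{n}{\log^{3/2}p}\Big),\qquad
s_r=O\Big(\frac{n^{r-1}}{\log^rp}\Big)\quad(3\le r\le k).
\end{equation}
For $k=1$, \eqref{eq:rate} is the rate of \citet{cg}. For $k\ge2$, their restriction applies only to the nearest neighbors of the target.

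\item For $k=2$ and $p\ge n^3$, we show that the gain comes from the moment structure used by \citet{wjz}. Without the fourth moment condition, distant interactions are again limited to order $\sqrt n/\log p$. Without the third moment condition, dense main effects prevent any uniformly valid interval from shrinking.
\end{enumerate}

Section 2 develops the procedure, states the theorems and compares them with the all-pairs approach. Section 3 discusses their limits. The proofs are in the Appendix.

\section{THE ESTIMATION PROCEDURE}
For vectors, matrices and higher arrays, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise norms. For a symmetric array $\A$, we write $\A[\y_i:i\in I]$ for its contraction with the listed vectors. Each vector lowers the order by one, and
\begin{equation}\label{eq:contr}
\|\A[\y]\|_1\le\|\A\|_1\|\y\|_\infty,\qquad \|\A[\y]\|_2\le\|\A\|_2\|\y\|_2.
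\end{equation}
The coordinate vectors are $\e_1,\ldots,\e_p$. Transposition never involves complex conjugation.

\subsection{The Rationale}
We start from an unbiased moment formula that requires neither $\boldsymbol\mu$ nor $\Sig$. Let $\omega=\exp(2\pi\mathrm i/3)$. For three independent observations $(\x_l,Y_l)$, put
\[
\bv=\x_1+\omega\x_2+\omega^2\x_3 .
\]

\begin{prop}\label{prop1}
Let $\Sig$ be positive definite and $\E Y^2<\infty$. Suppose that either
\begin{itemize}
\item[(G1)] $\x$ is normal; or
\item[(G2)] $f$ is a polynomial of degree at most $k$, and the moments of $\x$ up to order $2k$ are those of ${\cal N}(\boldsymbol\mu,\Sig)$.
\end{itemize}
Then $\|\T\|_2^2\le k!\,\lambda_{\min}^{-k}(\Sig)\,\E Y^2$, and for all $\w_1,\ldots,\w_k\in\mathbb R^p$,
\begin{equation}\label{eq:stein}
\E\Big(Y_1\prod_{i=1}^k\w_i\trans\bv\Big)=\T[\Sig\w_1,\ldots,\Sig\w_k].
\end{equation}
\end{prop}

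This is a form of Stein's identity \citep{stein,li}, and the use of roots of unity follows the cumulant formula of \citet{good}. For $k=2$, (G2) covers the factor model of \citet{wjz} with zero skewness and kurtosis three. Effects of other orders do not appear on the right side of \eqref{eq:stein}.

The ideal weights $\w_i=\Sig^{-1}\e_i$ would give $\theta$ exactly, but they cannot be estimated consistently when they are dense. Suppose that we only have
\begin{equation}\label{eq:bal}
\Sig\w_i=\e_i+\bu_i,\qquad \|\bu_i\|_\infty=O(\delta),\qquad \|\w_i\|_2=O(1).
\end{equation}
A term at distance $r$ then enters \eqref{eq:stein} through at least $r$ of the vectors $\bu_i$, so its weight is $O(\delta^r)$. A pilot estimate should further reduce its size from $|T_{\bj}|$ to $\min(|T_{\bj}|,\delta)$. This suggests \eqref{eq:bias}.

Two difficulties arise. First, \eqref{eq:bal} must hold for the population matrix $\Sig$. The weights of \citet{jm14} satisfy its sample version, but sample moments of higher order do not factor as in \eqref{eq:stein}. Second, the error bound for a single pilot is global, and it does not prevent the error from concentrating at distance one. We solve the first problem with a thresholded Neumann series. We solve the second by refitting the terms at distance one after correcting for those at distance two.

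\subsection{Interaction Estimation}
Divide the data into four folds, each consisting of $N=\lfloor n/16\rfloor$ quadruples of observations. From a quadruple we compute $Y_1$, $\bv$,
\[
\bd=(\x_1-\x_2)/\sqrt2\quad\text{and}\quad \bd'=(\x_3-\x_4)/\sqrt2 .
\]
Within a fold, $\hSig$ and $\hSig'$ are the averages of $\bd\bd\trans$ and $\bd'{\bd'}\trans$. The symbol $\mom$ denotes the entrywise median of the means of $\lceil32\log p\rceil$ equal groups of quadruples, with any remainder discarded. Step $l$ below uses fold $l$.

\medskip\noindent\emph{Step 1.} Compute $\w_1,\ldots,\w_k$ by Algorithm 1. For each later quadruple and each $I\subseteq[k]$, set
\[
Z_I=Y_1\prod_{l\in[k]\setminus I}\w_l\trans\bv,\qquad
\U_i=\bd\bd\trans\w_i-\e_i,\qquad \U_i'=\bd'{\bd'}\trans\w_i-\e_i .
\]

\noindent\emph{Step 2.} For $1\le i<j\le k$, let $\widehat\Lam_{ij}=\mom\{\re(Z_{\{i,j\}}\bv\bv\trans)\}$ and solve the PIE-type problem
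\begin{equation}\label{eq:pie}
\B_{ij}\in\argmin_{\|\B\|_2\le R_2}\ \tfrac12\tr(\B\trans\hSig\B\hSig')-\tr(\B\trans\widehat\Lam_{ij})+K_2\delta\|\B\|_1 .
\end{equation}
Put $\B_{ji}=\B_{ij}\trans$.

\medskip\noindent\emph{Step 3.} For $i\le k$, let
$\widehat\y_i=\mom\{\re(Z_{\{i\}}\bv)-\sum_{j\ne i}\bd\bd\trans\B_{ij}\U_j'\}$ and solve
\begin{equation}\label{eq:las}
\bb_i\in\argmin_{\|\bb\|_2\le R_3}\ \tfrac12\bb\trans\hSig\bb-\bb\trans\widehat\y_i+K_3\delta\|\bb\|_1 .
\end{equation}

\noindent\emph{Step 4.} For each quadruple compute
\begin{equation}\label{eq:xi}
\xi=\re(Z_\emptyset)-\sum_i\bb_i\trans\U_i-\sum_{i<j}\U_i\trans\B_{ij}\U_j' .
\end{equation}
Let $\widehat\theta$ and $\widehat\sigma^2$ be the empirical mean and variance of these $N$ values. With $\Phi$ the standard normal distribution function, report
\begin{equation}\label{eq:ci}
\widehat\theta\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma/\sqrt N .
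\end{equation}

\subsection{Implementation}
Let $\kappa>1$ be such that the eigenvalues of $\Sig$ lie in $[\kappa^{-1},\kappa]$. Write $\mathrm{soft}(y,\tau)=\mathrm{sign}(y)(|y|-\tau)_+$, applied entrywise.

\medskip\noindent\textbf{Algorithm 1} (weights for coordinate $i$).
\begin{enumerate}
\item Put $\varrho=1-\kappa^{-2}$ and $N_t=\lfloor(1-\varrho)\varrho^tN\rfloor$. Let $L$ be the first $t\ge0$ with $N_t<\log p$.
\item Take disjoint batches of sizes $N_0,\ldots,N_{L-1}$ from fold 1. Let $\hSig_t$ be the average of $\bd\bd\trans$ over batch $t$.
\item Starting from $\br_0=\e_i$, compute for $t=0,\ldots,L-1$
\[
\br_{t+1}=\mathrm{soft}(\br_t-\kappa^{-1}\hSig_t\br_t,\ \tau_t),\qquad \tau_t=K_1\varrho^t(N_t^{-1}\log p)^{1/2}.
\]
\item Output $\w_i=\kappa^{-1}\sum_{t<L}\br_t$.
\end{enumerate}

The use of a fresh batch for each shrinking residual is borrowed from the golfing scheme of \citet{gross}. Thresholding serves only to keep the Euclidean norm contracting. Lemma \ref{lem:w} shows that \eqref{eq:bal} then holds with no sparsity assumption on $\Sig$ or $\Sig^{-1}$.

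Algorithm 1 takes $O(np)$ operations. A gradient evaluation takes $O(np^2)$ operations in \eqref{eq:pie} and $O(np)$ in \eqref{eq:las}. The order $k$ changes the number of these problems but not their size. We also consider a \emph{vector version}, which skips Step 2 and sets all $\B_{ij}=\mathbf 0$. It solves only $k$ problems with $p$ unknowns each.

\subsection{Asymptotic Properties}
Fix $k$ and $\kappa\ge6$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and $\kappa$ and may change from line to line. Our conditions are as follows.
\begin{enumerate}
\item[(A1)] The eigenvalues of $\Sig$ lie in $[\kappa^{-1},\kappa]$.
\item[(A2)] $\E\exp[\{\y\trans(\x-\boldsymbol\mu)\}^2/\kappa]\le2$ for every unit vector $\y$.
\item[(A3)] $\E Y^4\le\kappa$ and $\var(Y\mid\x)\ge\kappa^{-1}$.
\item[(A4)] Either (G1) or (G2) holds.
\end{enumerate}
There is no irrepresentability condition and no lower bound on the nonzero effects. The errors may be heteroscedastic.

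\begin{theo}\label{thm1}
Assume (A1)--(A4), $p\ge n\ge3$ and $\delta\le c$. The tuning constants $K_1,R_2,K_2,R_3,K_3$ can be chosen as functions of $k$ and $\kappa$ so that the following statements hold.
\begin{itemize}
\item[(i)] Let ${\cal F}$ denote the first three folds. With probability at least $1-C/p$,
\[
|\E(\widehat\theta\mid{\cal F})-\theta|\le C\Delta_n,\qquad c\le n\,\var(\widehat\theta\mid{\cal F})\le C.
\]
\item[(ii)] We have $\pr(\widehat\sigma\le C)\ge1-Cn^{-1/2}$ and
\[
\sup_t\big|\pr\{\sqrt N(\widehat\theta-\theta)/\widehat\sigma\le t\}-\Phi(t)\big|\le Cn^{1/2}\Delta_n .
\]
\item[(iii)] For $k\ge2$, the vector version satisfies (i) and (ii) with $\Delta_n+s_2^{1/2}\delta^2$ in place of $\Delta_n$.
\end{itemize}
\end{theo}

Since $\|\T\|_2\le C$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sp}
\Delta_n\le\delta^2+C\sum_{r=1}^k\min(s_r\delta^{r+1},\,s_r^{1/2}\delta^r).
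\end{equation}
The next theorem shows that no method does better. Let ${\cal P}(\bs)$ be the set of laws that satisfy (A1)--(A4) and have at most $s_r$ nonzero terms at distance $r$, for each $r\in[k]$. Let ${\cal P}_0(\bs)$ be the subset in which $\x$ is normal, $f$ is a polynomial of degree at most $k$, and $Y-f(\x)$ is standard normal and independent of $\x$. For a class ${\cal P}$, define
\[
{\cal L}_\alpha({\cal P})=\inf_{\mathrm{CI}}\ \sup_{P\in{\cal P}}\E_P\{\mathrm{length}(\mathrm{CI})\}.
\]
The infimum is over intervals that cover $\theta$ with probability at least $1-\alpha$ under every $P\in{\cal P}$.

\begin{theo}\label{thm2}
Let $0<\alpha\le1/4$, $n\ge3$, $p\ge n^3$ and $\delta\le c$. Let $s_1\ge1$ and $s_2,\ldots,s_k\ge0$ be integers. There is a constant $C_\alpha$, depending only on $k$, $\kappa$ and $\alpha$, for which the following statements hold.
\begin{itemize}
\item[(i)] $c\,\psi_n(\bs)\le{\cal L}_\alpha\{{\cal P}(\bs)\}\le C_\alpha\psi_n(\bs)$. Moreover, every valid interval has expected length at least $c\,\psi_n(\bs)$ under some law in ${\cal P}(\bs)$ with $f\equiv0$.
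\item[(ii)] If also $\log p\le\sqrt n$, then
$c\min\{\psi_n(\bs),n^{-1/4}\}\le{\cal L}_\alpha\{{\cal P}_0(\bs)\}\le C_\alpha\psi_n(\bs)$.
\end{itemize}
\end{theo}

The last assertion of (i) rules out adaptation. An interval that is valid over ${\cal P}(\bs)$ cannot have uniformly shorter order of length on a sparser subclass.

\begin{coro}\label{cor1}
Let $n\to\infty$, with $p\ge n$ and $s_1\ge1$.
\begin{itemize}
\item[(i)] If \eqref{eq:thr} holds with $o$ in place of $O$, then \eqref{eq:ci} has coverage tending to $1-\alpha$ and length $O_p(n^{-1/2})$, uniformly over ${\cal P}(\bs)$. The same is true of the vector version if in addition $s_2=o(n/\log^2p)$.
\item[(ii)] Let $p\ge n^3$, $\delta\le c$ and $\alpha\le1/4$. Then ${\cal L}_\alpha\{{\cal P}(\bs)\}=O(n^{-1/2})$ if and only if \eqref{eq:thr} holds. The same equivalence holds for ${\cal P}_0(\bs)$ when $\log p\le\sqrt n$.
\end{itemize}
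\end{coro}

\subsection{Connections to All-Pairs-LASSO}
The all-pairs-LASSO regards the products $X_jX_l$ as generic regressors. \citet{wjz} argued that a Kronecker Gram matrix is preferable, because it is cheaper and has a better concentration bound. We now show that the underlying moment structure changes what any procedure can achieve.

Let $\nu$ put mass $2/3$ at $0$ and mass $1/6$ at each of $\pm\sqrt3$. Its first five moments are standard normal. Call a design \emph{regular} if it has mean zero, identity covariance, and a density with values in $[1/2,3/2]$ relative to $\nu^{\otimes p}$. Under a regular design, the variance of every quadratic polynomial is within a factor two of its variance under ${\cal N}(\mathbf 0,\I)$. The products are therefore far from collinear.

\begin{theo}\label{thm3}
Let $k=2$, $0<\alpha\le1/4$, $n\ge3$, $p\ge n^3$, $\delta\le c$ and $s\ge1$. Consider models \eqref{eq:quad} that have a regular design, satisfy (A3), and have $s_1=0$. Then ${\cal L}_\alpha\ge c\min(1,s\log p/n)$ over each of the following subclasses.
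\begin{itemize}
\item[(i)] The design is symmetric about the origin, $\boldsymbol\beta=\mathbf 0$ and $s_2\le s$.
\item[(ii)] All fourth moments of the design are those of ${\cal N}(\mathbf 0,\I)$, $s_2=0$, and $\boldsymbol\beta$ has at most $s$ nonzero entries.
\end{itemize}
\end{theo}

By (i), a method that is valid for all regular designs can give root-$n$ intervals with at most $O(\sqrt n/\log p)$ distant interactions. Normal moments raise this number to order $n/\log^{3/2}p$. By (ii), skewness allows $n/\log p$ weak main effects to imitate an interaction of constant size. This resembles the phantom epistasis of \citet{dlc}, except that here all relevant covariates are observed.

\section{DISCUSSION}
Under normal moments, the difficulty of inference on an interaction is governed by the profile $(s_1,\ldots,s_k)$. Up to logarithms, root-$n$ inference tolerates $n^{1/2},n,n^2,\ldots,n^{k-1}$ terms at distances $1,2,3,\ldots,k$. These thresholds are reached by solving problems no larger than PIE. The vector version reaches them too, apart from a factor $(\log p)^{1/2}$ at distance two.

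The results have several limits. They concern a prespecified interaction and do not address the cost of searching through all of them. The tuning constants require a known $\kappa$. We use the sample wastefully to keep the proofs short, so we claim no efficiency, and we report no numerical study. The lower bounds are proved for $p\ge n^3$, and the rates may differ in lower dimensions. With independent normal errors, we determine the minimax length only when $\psi_n(\bs)=O(n^{-1/4})$, a range that contains all the thresholds in \eqref{eq:thr}.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Appendix A: Some Useful Lemmas}
We use four standard facts.
\begin{itemize}
\item[(F1)] The mean of $N'\ge\log p$ i.i.d.\ variables with sub-exponential norm at most $R$ is within $CR(\log p/N')^{1/2}$ of its expectation with probability at least $1-2p^{-4}$ \citep[Theorem 2.8.1]{ver}.
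\item[(F2)] Under (A1), (A2) and $\delta\le c$, with probability at least $1-C/p$, all principal submatrices of $\hSig-\Sig$ of size at most $c\delta^{-2}$ have operator norm at most $1/(2\kappa)$. This follows from \citet[Theorem 4.6.1]{ver} and a union bound.
\item[(F3)] For a scalar variable with variance at most $R^2$, $\mom$ is within $CR\delta$ of the mean with probability at least $1-p^{-4}$ \citep[Theorem 2]{lm}.
\item[(F4)] If $F$ is a polynomial of degree at most $k$ in jointly normal variables, then $\|F\|_{L^q}\le(q-1)^{k/2}\|F\|_{L^2}$ for $q\ge2$ \citep[Chapter 5]{janson}.
\end{itemize}
Since $1+\omega+\omega^2=0$, the vectors $\bv$, $\bd$ and $\bd'$ do not depend on $\boldsymbol\mu$. By (A2), their linear forms are sub-Gaussian. Applying Minkowski's inequality over the rows of a fixed matrix $\B$, and then conditioning on $\bd'$, we obtain for $q\ge2$
\begin{equation}\label{eq:mom}
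\big\|\,\|\B\bd'\|_2\big\|_{L^q}\le C\sqrt q\,\|\B\|_2,\qquad \|\bd\trans\B\bd'\|_{L^q}\le Cq\|\B\|_2 .
\end{equation}

\begin{lemm}\label{lem:w}
Assume (A1), (A2), $p\ge n$ and $\delta\le c$, and let $K_1$ be a large enough constant. With probability at least $1-C/p$, Algorithm 1 gives $\|\w_i\|_2\le\kappa$ and $\|\Sig\w_i-\e_i\|_\infty\le C\delta$ for all $i\le k$.
\end{lemm}
\begin{proof}
Suppose that $\|\br_t\|_2\le\varrho^t$, as is true for $t=0$. Batch $t$ is independent of $\br_t$. By (F1), with conditional probability at least $1-2p^{-3}$,
\[
\kappa^{-1}\|(\hSig_t-\Sig)\br_t\|_\infty\le\tau_t .
\]
If $|y-y_0|\le\tau$, then $|\mathrm{soft}(y,\tau)|\le|y_0|$ and $|\mathrm{soft}(y,\tau)-y_0|\le2\tau$. Apply this to each entry of $(\I-\Sig/\kappa)\br_t$. The operator norm of $\I-\Sig/\kappa$ is at most $\varrho$, so
\[
\|\br_{t+1}\|_2\le\varrho^{t+1},\qquad \|\kappa^{-1}\Sig\br_t-(\br_t-\br_{t+1})\|_\infty\le2\tau_t .
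\]
As $L\le C\log n$, these bounds hold for all $t<L$ and $i\le k$ with probability at least $1-C/p$. Summing over $t$ gives $\|\w_i\|_2\le\kappa^{-1}(1-\varrho)^{-1}=\kappa$ and
\[
\|\Sig\w_i-\e_i\|_\infty\le\varrho^L+2\sum_{t<L}\tau_t .
\]
The definition of $L$ gives $\varrho^L\le C\delta^2$. For $t<L$ we have $N_t\ge c\varrho^tn$, and hence $\tau_t\le C\varrho^{t/2}\delta$. The claim follows.
\end{proof}

\begin{lemm}\label{lem:gram}
Assume (A1), (A2) and $\delta\le c$. Fix a vector $\g$ and a matrix $\M$. With probability at least $1-C/p$,
\begin{equation}\label{eq:dev}
\|(\hSig-\Sig)\g\|_\infty\le C\delta\|\g\|_2,\qquad \|\hSig\M\hSig'-\Sig\M\Sig\|_\infty\le C\delta\|\M\|_2,
\end{equation}
and both $\A=\hSig$ and $\A=\hSig'\otimes\hSig$ satisfy
\begin{equation}\label{eq:re}
\|\h\|_2\le C(\h\trans\A\h)^{1/2}+C\delta\|\h\|_1\qquad\text{for all }\h.
\end{equation}
\end{lemm}
\begin{proof}
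The first bound in \eqref{eq:dev} follows from (F1). For the second, write the difference as
\[
(\hSig-\Sig)\M\hSig'+\Sig\M(\hSig'-\Sig).
\]
Fact (F1) bounds the entries of the last matrix. The norm $\|\M\hSig'\e_l\|_2$ is at most the average of $\|\M\bd'\|_2|d_l'|$. By \eqref{eq:mom} and (F1), it is at most $C\|\M\|_2$ for all $l$, with the required probability. Since $\hSig$ is independent of $\hSig'$, we can then apply (F1) to the first matrix conditionally on $\hSig'$.

Let $m=\lfloor c\delta^{-2}\rfloor\ge2$ be the size in (F2). A matrix with at most $m$ nonzero entries occupies at most $m$ rows and $m$ columns. Hence, for either choice of $\A$, the quadratic form of $\A_0=\A-(2\kappa)^{-2}\I$ is nonnegative on $m$-sparse vectors. The diagonal entries of $\A_0$ are at most $C$.

We finish with the transfer argument of \citet{oli}. For $\h\ne\mathbf 0$, let $\y$ be the average of $m$ independent vectors, each equal to $\|\h\|_1\mathrm{sign}(h_l)\e_l$ with probability $|h_l|/\|\h\|_1$. Then
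\[
0\le\E(\y\trans\A_0\y)\le(1-1/m)\,\h\trans\A_0\h+C\|\h\|_1^2/m,
\]
which implies \eqref{eq:re}.
\end{proof}

The next lemma underlies all our lower bounds. It shows that variables of small individual influence, placed at random among many irrelevant ones, are effectively unobserved. Its first step is a device from the theory of channel resolvability \citep{hay}. We use a moment of order $5/3$, because the second moment of the likelihood ratio can be infinite in polynomial regression.

Let $\z=(z_1,\ldots,z_M)$ have i.i.d.\ components, which may be vectors. Given $\z$, let $W$ have a positive density $g_{\z}$ relative to a fixed measure, and put $\bar g=\E g_{\z}$. For $A\subseteq[M]$, let $\z^A$ be $\z$ with the components in $A$ redrawn independently. Define the metric
\[
\mathsf d(g,g')=\Big\{\int\big(g^{1/8}-{g'}^{1/8}\big)^8\Big\}^{1/8}.
\]
An observation consists of $W$ and an $M\times G$ table of i.i.d.\ copies of $z_1$. For $\pi\in[G]^M$, the law $P_\pi$ draws $W$ from $g_{\z}$, where $z_l$ is entry $(l,\pi_l)$ of the table. The law $Q$ draws $W$ from $\bar g$, independently of the table. Let $\bar P$ be the average of $P_\pi^{\otimes n}$ over $\pi$.

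\begin{lemm}\label{lem:hide}
Suppose that $g_{\z}\le1$, $\int\bar g^{1/9}\le K$ and
\begin{equation}\label{eq:infl}
\{\E\,\mathsf d(g_{\z},g_{\z^A})^8\}^{1/4}\le\eta\,\delta^2|A|\qquad\text{for all }A\subseteq[M].
\end{equation}
Let $p\ge n^3$, $M\le kn$ and $G=\lfloor(p-k)/(2M)\rfloor$. If $\eta$ is small enough in terms of $K$, and $p$ is large enough in terms of $k$, then the total variation distance between $\bar P$ and $Q^{\otimes n}$ is at most $1/16$.
\end{lemm}
\begin{proof}
Let $L_\pi=dP_\pi^{\otimes n}/dQ^{\otimes n}$, and let $\bar L$ be the average of $L_\pi$ over $\pi$. By symmetry, $\E_Q\bar L^{5/3}=\E_{P_\pi}\bar L^{2/3}$ for every $\pi$. Put $\ell_A=\E(g_{\z}\mid z_l,\,l\in A)/\bar g$, a function of $W$ and $(z_l)_{l\in A}$.

Under $P_\pi$, condition on $W$ and on the entries selected by $\pi$ in all $n$ observations. The conditional mean of $L_{\pi'}$ is the product of $\ell_A$ over the observations, where $A=\{l:\pi_l'=\pi_l\}$. A uniform $\pi'$ gives a specified $A$ with probability at most $G^{-|A|}$. Since $t\mapsto t^{2/3}$ is concave and subadditive,
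\begin{equation}\label{eq:ren}
\E_Q\bar L^{5/3}\le\sum_{A\subseteq[M]}G^{-2|A|/3}\big(\E_Q\ell_A^{5/3}\big)^n .
\end{equation}

Let $\chi(t)=t^{5/3}-1-\frac53(t-1)\ge0$. Comparing the two sides near $0$, $1$ and $\infty$ shows that
$\chi(t)\le C(t^{1/8}-1)^2(1+t)^{17/12}$. As $\E_Q\ell_A=1$, H\"older's inequality gives
\[
\E_Q\ell_A^{5/3}-1=\E_Q\chi(\ell_A)\le C\{\E_Q(\ell_A^{1/8}-1)^8\}^{1/4}\{\E_Q(1+\ell_A)^{17/9}\}^{3/4}.
\]
Since $g_{\z}\le1$, we have $\E_Q\ell_A^{17/9}\le\int\bar g^{1/9}\le K$.

The function $(t^{1/8}-1)^8$ has the increasing derivative $(1-t^{-1/8})^7$, so it is convex. Hence $\mathsf d^8$ is jointly convex in its two arguments. Also $\bar g=\E(g_{\z^A}\mid z_l,\,l\in A)$. Jensen's inequality therefore gives
\[
\E_Q(\ell_A^{1/8}-1)^8\le\E\,\mathsf d(g_{\z},g_{\z^A})^8 .
\]
Thus $\E_Q\ell_A^{5/3}\le\exp(C_K\eta\delta^2|A|)$, with $C_K$ depending only on $K$. Substituting in \eqref{eq:ren},
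\[
\E_Q\bar L^{5/3}\le(1+G^{-2/3}p^{C_K\eta})^M\le\exp(Cp^{C_K\eta-1/9}),
\]
because $MG^{-2/3}\le Cn^{5/3}p^{-2/3}\le Cp^{-1/9}$. If $C_K\eta\le1/18$, then $\E_Q\chi(\bar L)\le Cp^{-1/18}$. The inequality $|t-1|\le1/16+C\chi(t)$ completes the proof.
\end{proof}

\subsection*{Appendix B: The $\ell_1$-Penalized Estimation}
For an array $\g$, write $|\g|_\delta=\sum_l\min(|g_l|,\delta)$. Note that
\begin{equation}\label{eq:cap}
|\g|_\delta\le|\g'|_\delta+\|\g-\g'\|_1,\qquad \|\g\|_1\le|\g|_\delta+\|\g\|_2^2/\delta .
\end{equation}
The following version of the usual LASSO bound needs no sparsity.

\begin{lemm}\label{lem:l1}
Let $\A$ be positive semidefinite and satisfy \eqref{eq:re}. Suppose that $\|\g\|_2\le R$ and $\|\A\g-\y\|_\infty\le\lambda/2$, where $\lambda=K\delta$. Then any minimizer $\bb$ of
$\frac12\bb\trans\A\bb-\bb\trans\y+\lambda\|\bb\|_1$ over $\|\bb\|_2\le R$ satisfies
$\|\bb-\g\|_1\le C'|\g|_\delta$.
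Here $C'$ depends only on $R$, $K$ and the constant in \eqref{eq:re}.
\end{lemm}
\begin{proof}
Let $C_0$ be the constant in \eqref{eq:re}. Put $\h=\bb-\g$, $D=\max(1,8C_0R)$ and $S=\{l:|g_l|>D\delta\}$. Then $C_0\delta|S|^{1/2}\le1/8$. Since $\g$ is feasible, comparing the objective at $\bb$ and $\g$ gives
\[
\h\trans\A\h\le\lambda\|\h\|_1+2\lambda(\|\g\|_1-\|\bb\|_1).
\]
Also $\|\g\|_1-\|\bb\|_1\le2\|\h_S\|_1+2\|\g_{S^c}\|_1-\|\h\|_1$. Hence
\[
\h\trans\A\h+\lambda\|\h\|_1\le4\lambda\|\h_S\|_1+4\lambda\|\g_{S^c}\|_1 .
\]
By \eqref{eq:re} and $\|\h_S\|_1\le|S|^{1/2}\|\h\|_2$,
\[
4\lambda\|\h_S\|_1\le\h\trans\A\h+4C_0^2\lambda^2|S|+\lambda\|\h\|_1/2 .
\]
It follows that $\|\h\|_1\le8C_0^2K\delta|S|+8\|\g_{S^c}\|_1\le8(C_0^2K+D)|\g|_\delta$.
\end{proof}

\subsection*{Appendix C: Proof of Proposition \ref{prop1}}
We may take $\boldsymbol\mu=\mathbf 0$. Assume (G1). Since $\omega^2+\omega^4=-1$, for every real $\w$,
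\[
\E\{Y_1\exp(\w\trans\bv)\}=\E\{f(\x)\exp(\w\trans\x-\w\trans\Sig\w/2)\}=\E f(\x+\Sig\w).
\]
Differentiate $k$ times at $\w=\mathbf 0$ to obtain \eqref{eq:stein}. This is allowed because $Y$ is square integrable and normal vectors have all exponential moments.

The entries of $(\Sig^{1/2})^{\otimes k}\T$ are the Hermite coefficients of degree $k$ of $f(\Sig^{1/2}\,\cdot\,)$. Bessel's inequality gives $\|(\Sig^{1/2})^{\otimes k}\T\|_2^2\le k!\,\E f^2(\x)\le k!\,\E Y^2$, and the norm bound follows.

Under (G2), both $\E f^2(\x)$ and the left side of \eqref{eq:stein} depend on the law of $\x$ only through moments of order at most $2k$. The array $\T$ does not depend on that law. The normal case therefore applies. \qed

\subsection*{Appendix D: Proof of Theorem \ref{thm1}}
Condition on fold 1 and work on the event of Lemma \ref{lem:w}. Put $\ba_i=\Sig\w_i=\e_i+\bu_i$. Then $\|\ba_i\|_2+\|\bu_i\|_2\le C$ and $\|\bu_i\|_\infty\le C\delta$. For $I\subseteq[k]$, define two symmetric arrays of order $|I|$:
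\[
\T_I=\T[\e_l:l\in[k]\setminus I],\qquad \M_I=\T[\ba_l:l\in[k]\setminus I].
\]
Then $\T_\emptyset=\theta$ and $\|\M_I\|_2\le C$. By multilinearity,
\begin{equation}\label{eq:mob}
\M_I=\sum_{J\supseteq I}\T_J[\bu_l:l\in J\setminus I],\qquad
\T_I=\sum_{J\supseteq I}(-1)^{|J\setminus I|}\M_J[\bu_l:l\in J\setminus I].
\end{equation}

\emph{Orders three and above.} Each entry of $\T_J$ is a term at distance at most $|J|$, and each term occurs at most $k!$ times. The only term at distance zero is the target. Hence
\begin{equation}\label{eq:slice}
\delta^{|J|}|\T_J|_\delta\le C\Delta_n\qquad(|J|\ge1).
\end{equation}
For $|J|\ge3$, the second part of \eqref{eq:cap} and the bound $\delta^{|J|-1}\le\delta^2\le\Delta_n$ give $\delta^{|J|}\|\T_J\|_1\le C\Delta_n$. We combine this with \eqref{eq:contr}, \eqref{eq:cap} and the first identity in \eqref{eq:mob} to get
\begin{equation}\label{eq:high}
\delta^{|I|}\|\M_I\|_1\le C\Delta_n\quad(|I|\ge3),\qquad
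\delta^2|\M_I|_\delta\le C\Delta_n\quad(|I|=2).
\end{equation}

\emph{The matrix pilots.} By Proposition \ref{prop1}, $\re(Z_{\{i,j\}}\bv\bv\trans)$ has mean $\Sig\M_{\{i,j\}}\Sig$. Its entries have bounded variances by (A2), (A3) and H\"older's inequality. Fact (F3) and Lemma \ref{lem:gram} give, with probability at least $1-C/p$,
\[
\|\hSig\M_{\{i,j\}}\hSig'-\widehat\Lam_{ij}\|_\infty\le C\delta .
\]
Choose $R_2$ and $K_2$ large enough for Lemma \ref{lem:l1} to apply to \eqref{eq:pie}. By \eqref{eq:high} and the symmetry of $\M_{\{i,j\}}$,
\begin{equation}\label{eq:B}
\delta^2\|\B_{ij}-\M_{\{i,j\}}\|_1\le C\Delta_n\qquad(i\ne j).
\end{equation}

\emph{The vector pilots.} Condition also on fold 2, and define
\[
\g_i=\M_{\{i\}}-\sum_{j\ne i}\B_{ij}\bu_j .
\]
Then $\|\g_i\|_2\le C$. The second identity in \eqref{eq:mob} gives
\[
\T_{\{i\}}-\g_i=\sum_{j\ne i}(\B_{ij}-\M_{\{i,j\}})\bu_j+\sum_{J\ni i,\ |J|\ge3}(-1)^{|J|-1}\M_J[\bu_l:l\in J\setminus\{i\}].
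\]
By \eqref{eq:high} and \eqref{eq:B}, $\delta\|\T_{\{i\}}-\g_i\|_1\le C\Delta_n$. Then \eqref{eq:cap} and \eqref{eq:slice} give $\delta|\g_i|_\delta\le C\Delta_n$.

The vectors $\bd$ and $\bd'$ are independent and $\E\U_j'=\bu_j$. Thus the vector inside $\mom$ in Step 3 has mean $\Sig\g_i$. Its entries have bounded variances by \eqref{eq:mom}. As before, $\|\hSig\g_i-\widehat\y_i\|_\infty\le C\delta$ with probability at least $1-C/p$. For large enough $R_3$ and $K_3$, Lemma \ref{lem:l1} gives
\begin{equation}\label{eq:b}
\delta\|\bb_i-\g_i\|_1\le C\Delta_n .
\end{equation}

\emph{The bias.} From now on, condition on ${\cal F}$ and on the events above. The mean of \eqref{eq:xi} is
\[
\bar\theta=\M_\emptyset-\sum_i\bu_i\trans\bb_i-\sum_{i<j}\bu_i\trans\B_{ij}\bu_j .
\]
Since $\B_{ji}=\B_{ij}\trans$, we have
$\sum_i\bu_i\trans\M_{\{i\}}=\sum_i\bu_i\trans\g_i+2\sum_{i<j}\bu_i\trans\B_{ij}\bu_j$.
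Substitute this in the second identity of \eqref{eq:mob} with $I=\emptyset$:
\[
\theta-\bar\theta=\sum_i\bu_i\trans(\bb_i-\g_i)+\sum_{i<j}\bu_i\trans(\M_{\{i,j\}}-\B_{ij})\bu_j+\sum_{|J|\ge3}(-1)^{|J|}\M_J[\bu_l:l\in J].
\]
The three sums are bounded in absolute value by $C\Delta_n$, using \eqref{eq:b}, \eqref{eq:B} and \eqref{eq:high} respectively.

\emph{The variance.} By H\"older's inequality, (A3) and \eqref{eq:mom}, $\E|\xi|^3\le C$. Put $H=\re\prod_i\w_i\trans\bv$. Conditioning on the covariates of the quadruple gives $\sigma^2:=\var(\xi)\ge\kappa^{-1}\E H^2$.

Apply \eqref{eq:stein} to the response $Y^\circ=\prod_{i\le k}(X_i-\mu_i)$. It shows that $\E(Y_1^\circ H)$ is the permanent of the $k\times k$ matrix $(\e_j\trans\ba_i)$. This permanent is $1+O(\delta)\ge1/2$. Since $\E(Y^\circ)^2\le C$, the Cauchy--Schwarz inequality gives $\E H^2\ge c$. Thus $c\le\sigma^2\le C$, which proves (i).

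\emph{The normal approximation.} The inequality of \citet{vbe} states that $\E|\sum_lV_l|^{3/2}\le2\sum_l\E|V_l|^{3/2}$ for independent centered $V_l$. Apply it to the copies of $(\xi-\bar\theta)^2-\sigma^2$, and apply Chebyshev's inequality to $\widehat\theta-\bar\theta$. We find that $\sigma/2\le\widehat\sigma\le2\sigma$ with probability at least $1-Cn^{-1/2}$.

By \citet{bg}, the distribution function of $\sqrt N(\widehat\theta-\bar\theta)/\widehat\sigma$ is uniformly within $C\sigma^{-3}\E|\xi-\bar\theta|^3N^{-1/2}$ of $\Phi$. When $\widehat\sigma\ge\sigma/2$, replacing $\bar\theta$ by $\theta$ moves this statistic by at most $Cn^{1/2}\Delta_n$. Finally, $p^{-1}\le n^{-1/2}\le n^{1/2}\Delta_n$. This proves (ii).

\emph{The vector version.} Since $|T_{\bj}|\le C$, we have $\delta|T_{\bj}|\le C\min(|T_{\bj}|,\delta)$. Terms at distance at most one therefore contribute at most $C\Delta_n$ to $\delta^2\|\T_{\{i,j\}}\|_1$. Terms at distance two contribute at most $Cs_2^{1/2}\delta^2$. By \eqref{eq:mob}, inequality \eqref{eq:B} holds for $\B_{ij}=\mathbf 0$ with $\Delta_n+s_2^{1/2}\delta^2$ in place of $\Delta_n$. The rest of the proof is unchanged, and (iii) follows. \qed

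\subsection*{Appendix E: Proofs of Theorem \ref{thm2} and Corollary \ref{cor1}}
Write $\psi_{n,r}(s)=\min(1,s^{1/2}\delta)\min(1,s^{1/2}\delta^r)$.

\emph{Upper bounds.} Suppose that $s_r^{1/2}\delta^r\le1$ for all $r$. Then \eqref{eq:sp} and $s_1\ge1$ give $\Delta_n\le C\psi_n(\bs)$. By Theorem \ref{thm1}(i) and Chebyshev's inequality, the interval $\widehat\theta\pm C_\alpha\psi_n(\bs)$ is valid whenever $C/p\le\alpha/2$. In all other cases, $\psi_n(\bs)$ is bounded below by a constant that depends only on $k$, $\kappa$ and $\alpha$. We then use the interval $[-C,C]$, which contains $\theta$ by Proposition \ref{prop1}.

\emph{Reduction to testing.} We use the following standard observation, as in \citet{cg}. Take two mixtures of $n$-sample laws from the class, with $\theta$ constant within each mixture. Suppose that the two values of $\theta$ differ by $\gamma$ and that the mixtures are within $1/4$ in total variation. Under either mixture, a valid interval contains both values with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is thus at least $\gamma/4$.

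It suffices to treat each summand of \eqref{eq:rate} separately. For $n^{-1/2}$, take $\x\sim{\cal N}(\mathbf 0,\I)$ and standard normal errors, and compare $f\equiv0$ with $f=X_1\cdots X_k/(2\sqrt n)$. The Kullback--Leibler divergence is $1/8$, so Pinsker's inequality applies.

Now fix $r\in[k]$ with $s_r\ge1$. Let $\epsilon\in(0,1)$ be a small constant. In the rest of the Appendix, $C$ does not depend on $\epsilon$, while $c$ may. The condition $\delta\le c$ ensures that $p$ is large enough for Lemma \ref{lem:hide}.

\emph{A set of tuples.} Put
\[
m_0=\lfloor\delta^{-2}\rfloor,\qquad s=\min(s_r,m_0^r),\qquad m=\min(s,m_0),\qquad D=\lfloor s/m\rfloor .
\]
Then $1\le D\le m^{r-1}$. There is a set ${\cal E}\subseteq\mathbb Z_m^r$ of size $mD$ with two properties:
\begin{itemize}
\item[(a)] each value of each coordinate occurs in at most $rD$ tuples;
\item[(b)] if $r\ge2$, any $r-1$ coordinates can be completed to a tuple of ${\cal E}$ in at most $\lceil D/m^{r-2}\rceil$ ways.
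\end{itemize}
For $r=1$, take ${\cal E}=\mathbb Z_m$. For $r\ge2$, consider the cosets of the subgroup generated by $(1,\ldots,1,1-r)$. Each coset has $m$ elements, has a constant coordinate sum, and repeats any value of any coordinate at most $r-1$ times. Each sum belongs to $m^{r-2}$ cosets. List the cosets in order of their sums and take the first $D$. Property (a) is immediate. Property (b) holds because only $\lceil D/m^{r-2}\rceil$ sums are used.

\emph{The construction.} Let $\z$ consist of $r$ independent blocks $\z^{(i)}\sim{\cal N}(\mathbf 0,\I_m)$. Put
\[
\rho=\epsilon\delta,\qquad\bar\rho=\frac{\rho}{1+m\rho^2},\qquad h=\frac{\epsilon\delta}{\sqrt D},\qquad
F(\z)=h\sum_{(l_1,\ldots,l_r)\in{\cal E}}z^{(1)}_{l_1}\cdots z^{(r)}_{l_r}.
\]
Given $\z$, let $X=(X_1,\ldots,X_k)$ be normal with identity covariance and mean $\mathbf m(\z)$. The $i$th entry of $\mathbf m(\z)$ is $\rho\,\mathbf 1\trans\z^{(i)}$ for $i\le r$, and zero for $i>r$. The vectors
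\[
\bze^{(i)}=\z^{(i)}-\bar\rho X_i\mathbf 1\qquad(i\le r)
\]
are centered normal with covariance at most $\I_m$. They are independent of each other and of $X$. Hence $\E\{F(\z)\mid X\}=\gamma X_1\cdots X_r$, where
\[
\gamma=hmD\bar\rho^{\,r}\ge c\,\delta^{r+1}(ms)^{1/2}\ge c\,\psi_{n,r}(s_r).
\]
Also $\gamma^2\le\E F^2=\epsilon^2\delta^2m\le\epsilon^2$. With an independent standard normal $\varepsilon$, define two responses
\begin{equation}\label{eq:Ypm}
Y_\pm=\pm\{X_{r+1}\cdots X_k\,F(\z)-\gamma X_1\cdots X_k\}+\varepsilon .
\end{equation}

We apply Lemma \ref{lem:hide} with $W=(X,Y_\pm)$ and $M=rm$. The covariate vector consists of $X$, the table, and enough independent standard normal variables to reach dimension $p$. Denote the resulting laws by $P_{\pi,\pm}$ and $Q_\pm$, and the mixtures by $\bar P_\pm$.

All these designs are normal, with eigenvalues in $[(1-\epsilon)^2,(1+\epsilon)^2]$. By (F4), $\|Y_\pm-\varepsilon\|_{L^4}\le C\epsilon$. Conditions (A1)--(A3) therefore hold for small $\epsilon$, since $\kappa\ge6$.

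Under $P_{\pi,\pm}$ we have $\theta=\mp\gamma$. The only other terms are $mD\le s_r$ terms at distance $r$, so $P_{\pi,\pm}\in{\cal P}_0(\bs)$. Under $Q_\pm$ we have $f\equiv0$, so $Q_\pm\in{\cal P}(\bs)$.

\emph{The hypotheses of Lemma \ref{lem:hide}.} The Lebesgue density $g_{\z}$ is a product of normal densities with unit variance, so $g_{\z}\le1$. Every fixed moment of $W$ is bounded by (F4). H\"older's inequality then gives
\begin{equation}\label{eq:K}
\int\bar g^{1/9}\le\big\{\E(1+\|W\|_2)^{9(k+2)}\big\}^{1/9}\Big\{\int(1+\|w\|_2)^{-9(k+2)/8}\,dw\Big\}^{8/9}\le C .
\end{equation}
Two normal laws with identity covariance are at $\mathsf d$-distance at most $C$ times the distance between their means. This follows by differentiating the eighth root of the density along the segment that joins the means. We first change the mean of $X$, and then the conditional mean of $Y_\pm$ given $X$, to obtain
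\[
\mathsf d(g_{\z},g_{\z'})\le C\|\mathbf m(\z)-\mathbf m(\z')\|_2+C|F(\z)-F(\z')| .
\]
By orthogonality and (a),
\[
\E\|\mathbf m(\z)-\mathbf m(\z^A)\|_2^2=2\epsilon^2\delta^2|A|,\qquad
\E\{F(\z)-F(\z^A)\}^2\le2h^2rD|A|=2r\epsilon^2\delta^2|A| .
\]
Fact (F4) now gives \eqref{eq:infl} with $\eta=C\epsilon^2$. For small $\epsilon$, each $\bar P_\pm$ is within $1/16$ of $Q_\pm^{\otimes n}$ in total variation. Comparing $Q_+^{\otimes n}$ with $\bar P_+$, we see that a valid interval has expected length at least $\gamma/4$ under $Q_+$. This proves (i).

\emph{Independent normal errors.} We now compare $\bar P_+$ with $\bar P_-$. It is enough to show that $Q_+^{\otimes n}$ and $Q_-^{\otimes n}$ are within $1/8$ in total variation. For $r=1$ they are equal, because $Y_\pm=\pm X_2\cdots X_kF(\bze)+\varepsilon$.

For $r\ge2$, repeat the construction with $s_r$ replaced by $\min(s_r,\lfloor n^{-1/2}\delta^{-2r}\rfloor)$. The assumption $\log p\le\sqrt n$ means that $\delta^2\le n^{-1/2}$, and so $n^{-1/2}\delta^{-2r}\ge\delta^{-2}$. Therefore
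\[
\gamma\ge c\min\{\psi_{n,r}(s_r),n^{-1/4}\},\qquad s\delta^{2r}\le n^{-1/2}.
\]
Expanding \eqref{eq:Ypm} gives $Y_\pm=\pm(U+V)+\varepsilon$, where
\[
U=X_{r+1}\cdots X_k\,F(\bze),\qquad
V=X_{r+1}\cdots X_k\sum_{\emptyset\ne I\subsetneq[r]}F_I(\bze)\prod_{i\in I}X_i .
\]
Here $F_I$ is $F$ with each block in $I$ set equal to $\bar\rho\mathbf 1$.

Given $X$, the law of $U$ is symmetric. Changing the signs of one block of $\bze$ in $I$ and one block outside $I$ preserves $U$ and reverses the sign of $F_I$. Hence $\E(V\mid X,U)=0$.

The second moment of $F_I(\bze)$ is at most the sum of its squared coefficients. Since $\|\bar\rho\mathbf 1\|_2\le1$, this sum can only decrease when $I$ is enlarged. Applying (b) to a single element of $I$ gives
\[
\E F_I^2(\bze)\le h^2\rho^2mD\lceil D/m^{r-2}\rceil\le\epsilon^4\delta^2\lceil D/m^{r-2}\rceil\le C\epsilon^4(\delta^2+s\delta^{2r}).
\]
The last step uses that either $D=1$ or $m=m_0\ge\delta^{-2}/2$. By (F4), $\E V^4\le C\epsilon^8/n$.

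Let $\phi$ be the standard normal density, and put $\Gamma(t,v)=\phi(t-v)-\phi(t)+v\phi'(t)$. Then
\[
\int\frac{\Gamma^2(t,v)}{\phi(t)}\,dt=e^{v^2}-1-v^2\le v^4\quad(|v|\le1),\qquad
\int|\Gamma(t,v)|\,dt\le3v^4\quad(|v|>1).
\]
Let $q_+$ and $q_0$ be the conditional densities, given $X$, of $Y_+$ and $U+\varepsilon$. Since $\E(V\mid X,U)=0$,
\[
q_+(y)-q_0(y)=\E\{\Gamma(y-U,V)\mid X\}=\Gamma_1(y)+\Gamma_2(y),
\]
where $\Gamma_1$ and $\Gamma_2$ are the contributions of $|V|\le1$ and $|V|>1$. Considering which of the two is larger in absolute value, we get
\[
(q_+^{1/2}-q_0^{1/2})^2\le4\Gamma_1^2/q_0+2|\Gamma_2| .
\]
The Cauchy--Schwarz inequality gives $\int\Gamma_1^2/q_0\le\E(V^4\mid X)$, and we also have $\int|\Gamma_2|\le3\E(V^4\mid X)$. The squared Hellinger distance between the laws of $(X,Y_+)$ and $(X,U+\varepsilon)$ is thus at most $10\,\E V^4\le C\epsilon^8/n$.

By the symmetry of $U$, the same bound holds for $Y_-$. Squared Hellinger distance is subadditive over products. Hence $Q_+^{\otimes n}$ and $Q_-^{\otimes n}$ are within $C\epsilon^4\le1/8$ in total variation. This proves (ii). \qed

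\medskip\noindent\emph{Proof of Corollary \ref{cor1}.}
Part (i) follows from Theorem \ref{thm1} and \eqref{eq:sp}. For (ii), Theorem \ref{thm2} reduces the claim to the equivalence of \eqref{eq:thr} and $\psi_n(\bs)=O(n^{-1/2})$. Condition \eqref{eq:thr} says that $s_1\delta^2$, $s_2\delta^3$ and $s_r^{1/2}\delta^r$ for $r\ge3$ are all $O(n^{-1/2})$. It therefore implies the bound on $\psi_n(\bs)$.

Conversely, assume that bound. The summand with $r=1$ gives $\delta^2\le s_1\delta^2=O(n^{-1/2})$. If $s_2^{1/2}\delta>1$, then $\psi_{n,2}(s_2)\ge\delta$, which is impossible for large $n$. Thus $s_2\delta^3=\psi_{n,2}(s_2)=O(n^{-1/2})$. For $r\ge3$ there are two cases. If $s_r^{1/2}\delta\le1$, then $s_r^{1/2}\delta^r\le\delta^2$. Otherwise $\min(1,s_r^{1/2}\delta^r)=\psi_{n,r}(s_r)$. In both cases $s_r^{1/2}\delta^r=O(n^{-1/2})$. \qed

\subsection*{Appendix F: Proof of Theorem \ref{thm3}}
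Put $m=\lfloor\min(s,\delta^{-2})\rfloor$ and $t=\epsilon\delta\sqrt m\le\epsilon\le1/6$. For (i), let $z_l=(z_{l1},z_{l2})\sim\nu^{\otimes2}$ and $S=m^{-1/2}\sum_{l\le m}z_{l1}z_{l2}$. For (ii), let $z_l\sim\nu$ and $S=m^{-1/2}\sum_{l\le m}z_l$. In both cases $S$ is symmetric, $\E S^2=1$ and $\E S^4\le9$. The Paley--Zygmund inequality gives
\[
\gamma:=t^2\,\E(S\tanh S)\ge c\min(1,s\delta^2).
\]
Given $\z$, let $W=(X_1,X_2,Y)$ have the density
\[
g_{\z}(x_1,x_2,y)=(1+tx_1x_2\tanh S)\,\phi(y-tS+\gamma x_1x_2)
\]
relative to the product of $\nu^{\otimes2}$ and Lebesgue measure.

Then $g_{\z}\le1$, and \eqref{eq:K} holds for this reference measure. Changing the two factors of $g_{\z}$ one at a time gives $\mathsf d(g_{\z},g_{\z'})\le Ct|S(\z)-S(\z')|$. The summands of $S$ are independent and bounded by $3/\sqrt m$, so $\|S(\z)-S(\z^A)\|_{L^8}^2\le C|A|/m$. Hence \eqref{eq:infl} holds with $\eta=C\epsilon^2$, and Lemma \ref{lem:hide} applies with $M=m$. We complete the covariate vector with independent draws from $\nu$.

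Under $Q$, the design is $\nu^{\otimes p}$, and
\[
f(\x)=t\,\E\{S(1+tX_1X_2\tanh S)\mid X_1,X_2\}-\gamma X_1X_2=0,
\]
where $S$ in this display is drawn independently of $\x$. So $\theta=0$ under $Q$.

Under $P_\pi$ we have $f(\x)=tS-\gamma X_1X_2$, so $\theta=-\gamma$. The polynomial $tS$ consists of $m$ interactions at distance two in case (i), and of $m$ main effects in case (ii). The design has density $1+tX_1X_2\tanh S\in[1/2,3/2]$ relative to $\nu^{\otimes p}$. The function $X_1X_2\tanh S$ is orthogonal under $\nu^{\otimes p}$ to all polynomials of degree at most two, so the design is regular. In case (i) this function is even in $\x$, and the design is symmetric. In case (ii) it is odd, and all fourth moments are unchanged.

Condition (A3) holds for small $\epsilon$. Thus $Q$ and every $P_\pi$ belong to the stated subclass. The reduction to testing in Appendix E gives ${\cal L}_\alpha\ge\gamma/4$. \qed

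\end{document}
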